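# Surviving Hard Rules under the $\mathrm{LP}^{\mathrm{MLN}}$ Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

When the hard rules of an $\mathrm{LP}^{\mathrm{MLN}}$ program have no stable model, the semantics keeps as many of them as it can. We ask how many that is. We consider ground programs of $m$ hard rules that are *proper*: every rule violated by the empty set has a head atom that does not occur in its body. With arbitrary negative formulas in the bodies, the worst-case number of surviving rules is $(1+o(1))\log_2 m$. If a rule depends on at most $d$ others on average, the worst-case surviving fraction is $\Theta(\log d/d)$. If the negative part of each body is a conjunction of formulas with at most $k$ atoms each, a positive fraction depending only on $k$ survives. Finally, with unrestricted bodies, all but an $\varepsilon$ fraction of the rules can be lost even when every dependency cycle is longer than $c_\varepsilon\log m$.

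## Introduction

Language $\mathrm{LP}^{\mathrm{MLN}}$ (Lee and Wang 2016) attaches Markov Logic weights to the rules of an answer set program. Its first application is to inconsistent knowledge bases. If every rule receives the infinite weight, the probability concentrates on the stable models of the largest subprograms that have one. In Lee and Wang's opening example, four of five rules survive. The definition itself gives no assurance that much of a program will remain.

For instance, take one atom for each of the 1023 nonzero vectors of $\mathbb F_2^{10}$, and for each atom $a$ the rule

> $a$ holds, unless the other true atoms are linearly dependent or add up to $a$.

These rules fit the syntax of $\mathrm{LP}^{\mathrm{MLN}}$. None is a constraint, and none mentions its own head in its body. Markov Logic sees no conflict, because making every atom true satisfies them all. Yet $\mathrm{LP}^{\mathrm{MLN}}$ keeps only 11.

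In this paper, we study how many rules are guaranteed to survive. The closest earlier result comes from graph theory. Every digraph has an independent set that, together with its out-neighbors, covers half of the vertices (Harutyunyan et al. 2018, Lemma 2.2; Spiro 2024, Lemma 4.2). Thus half of the rules survive when each atom $a$ has exactly one rule, of the form $a\leftarrow \mathit{not}\ b_1,\dots,\mathit{not}\ b_n$ with all $b_i\neq a$. We know of no such bounds for the general rules of $\mathrm{LP}^{\mathrm{MLN}}$.

Some restriction is needed, since $a\leftarrow \mathit{not}\ a$ has no stable model even by itself. We assume that programs are proper, as defined in the abstract, and obtain the following for $m$ ground rules.

- **Size.** At least $\log_2 m-O(\log\log m)$ rules survive, so the program above is asymptotically the worst.
- **Density.** With at most $dm$ dependencies between rules, the worst-case surviving fraction has order $\log d/d$. This is a logarithmic factor more than is guaranteed by keeping an acyclic set of rules.
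- **Width.** If the negative part of each body is a conjunction of formulas with at most $k$ atoms each, a fraction $2^{-O(k^2)}$ survives, however dense the program is. No fraction above $1/(k+1)$ can be guaranteed. The proof extends the digraph result, with a smaller constant, to directed hypergraphs.
- **Cycles.** With unrestricted bodies, the surviving fraction can be below any fixed $\varepsilon>0$ although all dependency cycles have length $\Omega(\log m)$. If every rule has a head atom absent from its body, this length is optimal up to a factor $O(\log\log m)$.

After a review of $\mathrm{LP}^{\mathrm{MLN}}$, we define the quantity to be studied and give examples. We then relate it to each of these parameters and discuss other related work. All proofs are in the appendix.

## Review: Language $\mathrm{LP}^{\mathrm{MLN}}$

We follow Lee and Wang (2016), restricted to ground programs. A formula is *negative* if each occurrence of an atom in it is in the scope of negation. A *rule* has the form
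$$A\leftarrow B\wedge N,\tag{1}$$
with $A$ a disjunction of atoms, $B$ a conjunction of atoms, and $N$ a negative formula built with $\wedge,\vee,\neg$. Empty conjunctions and disjunctions are allowed. Since $\neg\neg F$ is always negative, $N$ can express any Boolean function. A *program* is a finite set of rules.

An interpretation $I$ is identified with its set of true atoms. The reduct of $\Pi$ relative to $I$ has the rule $A\leftarrow B$ for each rule (1) of $\Pi$ with $I\models N$. If $I$ is a minimal model of this reduct, it is a *stable model* of $\Pi$.

Let $\Pi_I$ be the set of rules of $\Pi$ that $I$ satisfies classically, and let
$$\mathrm{SM}[\Pi]=\{I\mid I\text{ is a stable model of }\Pi_I\}.$$
This set always contains $\emptyset$.

An $\mathrm{LP}^{\mathrm{MLN}}$ program gives each rule a real weight (a *soft* rule) or the weight $\alpha$ (a *hard* rule). Each $I\in \mathrm{SM}[\Pi]$ receives the exponential of the total weight of $\Pi_I$, and every other interpretation receives 0. Probabilities result from normalizing and letting $\alpha\to\infty$. The interpretations of nonzero probability are the *probabilistic stable models*.

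## Counting the Surviving Rules

### Definitions

For a program $\Pi$, define
$$\mathrm{kept}(\Pi)=\max_{I\in \mathrm{SM}[\Pi]}|\Pi_I|.$$
The following direct consequence of the semantics explains the name.

**Proposition 1.** *If all rules of $\Pi$ are made hard, the probabilistic stable models are the $I\in\mathrm{SM}[\Pi]$ with $|\Pi_I|=\mathrm{kept}(\Pi)$. Moreover, $\mathrm{kept}(\Pi)$ is the largest size of a subset of $\Pi$ that has a stable model.*

A head atom of a rule is *detached* if it does not occur in the body of that rule. A program is *proper* if every rule that $\emptyset$ violates has a detached atom. Facts, choice rules, and all rules with nonempty $B$, including constraints, meet this condition automatically.

Each rule of a proper program is satisfied by $\emptyset$ or by the set of all atoms. So Markov Logic always satisfies at least half of such a program.

The *dependency graph* of $\Pi$ has the rules as vertices. For $s\ne r$, it has an arc $s\to r$ if some head atom of $s$ occurs in $r$. All cycles in this paper are directed.

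Our upper bounds use a special kind of proper program. A *network* has exactly one rule $a\leftarrow N_a$ for each atom $a$, where $N_a$ is a negative formula in which $a$ does not occur.

**Proposition 2.** *For a network $\Pi$, we have $I\in\mathrm{SM}[\Pi]$ iff $I\models N_a$ for all $a\in I$. In that case $|\Pi_I|=|I|+|\{a\mid I\not\models N_a\}|$.*

### Examples

**Example 1.** Properness cannot be weakened to the requirement that each rule have a stable model by itself. Every rule of
$$a_i\leftarrow\bigwedge_{j\ne i}\neg(a_i\wedge a_j)\qquad(i=1,\dots,m)$$
meets that requirement. But $\mathrm{SM}[\Pi]$ consists of $\emptyset$ and the singletons, and $\mathrm{kept}(\Pi)=1$.

**Example 2.** Let $t=\lfloor\log_2m\rfloor+1$, and take as atoms any $m$ nonzero vectors of $\mathbb F_2^t$. In the network $L_m$, the formula $N_a$ is true in $I$ iff $I\setminus\{a\}$ is linearly independent and its sum differs from $a$.

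These bodies have length $O(m^3)$. The condition on the sum involves $t$ parities, each of formula size $O(m^2)$. Independence is expressed by
$$\bigwedge_{b\ne a}\Big(\neg b\ \vee\bigvee_{u\in\mathbb F_2^t:\ u\cdot b=1}\ \ \bigwedge_{c\ne a,b:\ u\cdot c=1}\neg c\Big).$$

A nonempty set of vectors is independent iff its proper subsets are independent and its sum is nonzero. By Proposition 2, $\mathrm{SM}[L_m]$ therefore consists of the linearly independent sets. Such a set falsifies at most one body, that of its sum. Hence
$$\mathrm{kept}(L_m)\le t+1\le\log_2m+2.$$
The program in the introduction is $L_{1023}$.

## Relating Survival to Size and Density

No proper program is much worse than Example 2.

**Theorem 1.** *Every proper program $\Pi$ with $m\ge1$ rules satisfies*
$$\mathrm{kept}(\Pi)\ge\log_2m-2\log_2(\log_2m+1).$$
*For every $m\geq 1$, some network with $m$ rules keeps at most $\log_2m+2$ of them.*

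In Example 2, every rule depends on every other. In a sparse network, one can keep any set of rules that induces no cycle, which guarantees a fraction of order $1/d$ at degree $d$ (cf. Spiro 2024, Lemma 4.2(a)). The next theorem shows that a logarithmic factor can always be gained, whatever the shape of the graph.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $d\ge2$, every proper program $\Pi$ with $m$ rules and at most $dm$ arcs in its dependency graph satisfies*
$$\mathrm{kept}(\Pi)\ge c\,\frac{\ln d}{d}\,m.$$
*If $d$ is an integer and $d+1$ divides $m$, some network with these parameters keeps at most $\frac{\log_2(d+1)+2}{d+1}\,m$ rules.*

The hypothesis on arcs holds, for instance, when each rule mentions at most $d$ atoms and no atom is in the head of two rules.

## Relating Survival to Width

A program has *width at most $k$* if, in each rule (1), $N$ is a conjunction of negative formulas with at most $k$ atoms each. The number of conjuncts and the lengths of $A$ and $B$ are unrestricted. Ordinary disjunctive programs have width at most 1. A condition such as "at most two of $b_1,\dots,b_n$ are true" can be written with width 3.

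For bounded width, the guarantee depends on neither size nor density, and it holds for each rule separately.

**Theorem 3.** *Let $k\ge1$ and $c_k=\frac18\,(k\,4^{k+1})^{-k}$.*

*(a) For every proper program $\Pi$ of width at most $k$, there is a probability distribution on $\mathrm{SM}[\Pi]$ under which each rule is satisfied with probability at least $c_k$. In particular, $\mathrm{kept}(\Pi)\ge c_k|\Pi|$.*

*(b) For every $m>k$, some network of width at most $k$ with $m$ rules keeps at most $\frac m{k+1}+k+\sqrt{km\ln m}$ of them.*

By averaging, part (a) also applies to soft rules. If the rules of such a program receive arbitrary positive real weights, each most probable stable model satisfies at least a fraction $c_k$ of the total weight.

The difficulty beyond width 1 is that several atoms may jointly block a rule while being unable to stay true together once other atoms are added. The proof uses Brouwer's fixed point theorem to decide how often each small set of atoms should be permitted.

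## Relating Survival to Cycles

An acyclic network has a stable model. One might therefore expect a network with only long cycles to lose few rules. This turns out to require cycles of more than logarithmic length.

**Theorem 4.**

*(a) For every $\varepsilon>0$ there are $c_\varepsilon>0$ and networks $\Pi$, with arbitrarily large numbers $m$ of rules, such that $\mathrm{kept}(\Pi)\le\varepsilon m$ and every cycle of the dependency graph is longer than $c_\varepsilon\ln m$.*

*(b) If $\Pi$ has $m\ge3$ rules, each with a detached atom, and every cycle of its dependency graph has length at least $g\geq 2$, then*
$$\mathrm{kept}(\Pi)\ge m-O\Big(\frac mg\,\ln m\,\ln\ln m\Big).$$

Part (b) is an application of a theorem of Seymour (1995). In part (a), every subprogram with at most $c_\varepsilon\ln m$ rules has a stable model, and still almost all rules are lost. The bodies in this construction may be exponentially long.

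The construction also applies to normal programs, if we count the atoms whose definitions are damaged. Here we use the usual graph on atoms, with an arc $b\to a$ when $b$ occurs in the body of a rule with head $a$.

**Corollary 1.** *For every $\varepsilon>0$ there are constraint-free normal programs, with arbitrarily large numbers $m$ of atoms, such that every cycle of the graph on atoms is longer than $c_\varepsilon\ln m$, and every subprogram with a stable model omits a rule for each of at least $(1-\varepsilon)m$ different head atoms.*

## Other Related Work

Janota and Marques-Silva (2014) compute minimal corrections of answer set programs, and Ulbricht, Thimm, and Brewka (2016) study measures of their inconsistency. Our concern is the worst-case size of the best repair.

Networks are Boolean networks without loops. Gadouleau (2018, Theorem 5 of the arXiv version) constructs such networks, of any prescribed girth, in which every state violates almost half of the fixed point equations. By Proposition 2, this gives $\mathrm{kept}(\Pi)\le(\frac12+\varepsilon)m$. An argument about all states cannot pass one half, since a random state satisfies half of the equations on average. Theorem 4(a) reaches $\varepsilon m$, at logarithmic girth, by using the fact that true atoms must be supported. Its proof borrows two ideas from hat guessing: passing information around cycles (Gadouleau 2018), and letting a large group of players narrow a configuration down to a short list (Butler et al. 2008).

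The free sets in our proofs are those of a set mapping in the sense of Erdős and Hajnal (1958), who also obtained logarithmic bounds for a related finite problem (Erdős and Hajnal 1968). Theorem 1 is a counting argument in that tradition. Example 2 resembles the use of Hamming codes in the hat problem (Ebert, Merkle, and Vollmer 2003).

Theorem 2 analyzes a random free set, as Shearer (1995) and Davies et al. (2018) analyze a random independent set. Their arguments exclude small cliques. Ours uses an exchange step, which turns a conflict into a rule that is satisfied at no cost. The random object in Theorem 3 is a nonuniform version of the random simplicial complex of Costa and Farber (2016), and Step 3 of Lemma 2 is a sprinkling argument.

## Conclusion

For proper programs, the share of hard rules that $\mathrm{LP}^{\mathrm{MLN}}$ retains can be as small as about $(\log_2 m)/m$, whereas Markov Logic retains at least half. Bounding either the density or the width restores a constant share. Excluding short cycles does not.

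The bounds for size are asymptotically exact, and those for density are tight up to a constant factor. For width, we have not closed the gap between $2^{-O(k^2)}$ and $1/(k+1)$. We also do not know whether the guarantees of Theorems 2 and 3 can be met efficiently, or whether constraint-free normal programs of arbitrarily large girth can lose a fixed fraction of their rules.

---

# Appendix

## Proof of Proposition 1

The weight of $I\in\mathrm{SM}[\Pi]$ is $e^{\alpha|\Pi_I|}$, so the limiting distribution is uniform on the maximizers of $|\Pi_I|$.

If $I\in\mathrm{SM}[\Pi]$, then $\Pi_I$ is a subset with a stable model. Conversely, let $I$ be a stable model of $\Pi'\subseteq\Pi$. Then $\Pi'\subseteq\Pi_I$. A stable model remains stable when rules that it satisfies are added (Lee and Wang 2016, Proposition 1), so $I\in\mathrm{SM}[\Pi]$. ∎

## Proof of Proposition 2

The reduct of $\Pi_I$ relative to $I$ consists of the facts $a$ such that $a\in I$ and $I\models N_a$. Its minimal model is $I$ iff $I\models N_a$ for all $a\in I$. In that case the satisfied rules fall into two disjoint groups: those with a true head and those with a false body. ∎

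## Proof of Theorem 1

The following notions are also used for Theorems 2 and 3. Let $\Pi$ be proper, let $\kappa=\mathrm{kept}(\Pi)$, and let $V$ be the set of rules that $\emptyset$ violates. Since $\emptyset\in\mathrm{SM}[\Pi]$,
$$|\Pi|-|V|\le\kappa.\tag{2}$$

For each $r\in V$, fix a detached atom $h(r)$, and write $h(Y)=\{h(r)\mid r\in Y\}$. A set $Y\subseteq V$ *settles* a rule $r\in V\setminus Y$ if $h(Y)\models r$. The empty set settles nothing. A set $X\subseteq V$ is *free* if no subset $Y$ of $X$ settles a rule of $X\setminus Y$. Subsets of free sets are free.

**Lemma 1.** *If $X$ is free, then $h(X)\in\mathrm{SM}[\Pi]$. Consequently, $|X|\le\kappa$ and $X$ settles at most $\kappa$ rules.*

**Proof.** Let $I=h(X)$, and let $r\in X$ be the rule (1). Since $\emptyset$ violates $r$, the conjunction $B$ is empty. Since $h(X\setminus\{r\})$ violates $r$, it satisfies $N$ and contains no atom of $A$. The atom $h(r)$ does not occur in $N$. So $I\models N$, and $h(r)$ is the only atom of $A$ in $I$.

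Thus $r\in\Pi_I$, and the reduct of $\Pi_I$ contains the disjunction $A$. Any model of the reduct contained in $I$ therefore contains $h(r)$. This holds for every $r\in X$, and $I$ is itself a model of the reduct, so $I$ is stable. Finally, $\Pi_I$ contains $X$ and every rule that $X$ settles. ∎

**Proof of Theorem 1.** The upper bound is Example 2. For the lower bound, we show that
$$m\le(\kappa+1)^2\,2^\kappa.\tag{3}$$
Let $n=|V|$. If $n\le\kappa$, then (3) follows from (2).

Otherwise, choose a uniformly random subset of $V$ of size $\kappa+1$. By Lemma 1 it is not free, so it contains a minimal non-free set. By minimality, that set has the form $Y\cup\{r\}$, where $Y$ is free and settles $r$. Lemma 1 allows at most $\kappa\binom nj$ such pairs $(Y,r)$ with $|Y|=j$. The union bound gives
$$1\le\sum_{j=0}^{\kappa}\kappa\binom nj\frac{\binom{\kappa+1}{j+1}}{\binom n{j+1}}
=\kappa\sum_{j=0}^\kappa\frac{j+1}{n-j}\binom{\kappa+1}{j+1}
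\le\frac{\kappa(\kappa+1)2^\kappa}{n-\kappa}.$$
Together with (2), this yields $m\le2\kappa+\kappa(\kappa+1)2^\kappa$, and hence (3).

If $\kappa\ge\log_2m$, there is nothing more to prove. Otherwise, take logarithms in (3) and use $\kappa+1\le\log_2m+1$. ∎

## Proof of Theorem 2

For the upper bound, take $m/(d+1)$ copies of $L_{d+1}$ on disjoint sets of atoms and apply Proposition 2.

For the lower bound, we may assume $|V|\ge3m/4$, since otherwise $\kappa\ge m/4$ by (2). Two rules are *neighbors* if an arc joins them in either direction. Put $D=4d$. At most $m/2$ rules have more than $D$ neighbors, so the set $W$ of rules in $V$ with at most $D$ neighbors has size at least $m/4$.

Let $\Gamma(r)$ be the set of neighbors of $r$ in $W$. For $Y\subseteq W$ and $r\in W\setminus Y$, whether $Y$ settles $r$ depends only on $Y\cap\Gamma(r)$.

Put $\lambda=(\ln D)/(4D)$, so that $(1+\lambda)^D\le D^{1/4}$. Let $\pi$ be the distribution on free subsets of $W$ with $\pi(X)$ proportional to $\lambda^{|X|}$. All expectations refer to $\pi$.

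Call $b\in W\setminus X$ *addable* if $X\cup\{b\}$ is free, and *obstructed* otherwise. For addable $b$ we have $\pi(X)=\pi(X\cup\{b\})/\lambda$. Hence the expected number of addable rules is $\mathbb E|X|/\lambda$. Let $\omega$ be the expected number of obstructed rules. By Lemma 1,
$$|W|\le\kappa+\kappa/\lambda+\omega.\tag{4}$$

**The exchange step.** Let $b$ be obstructed for a free set $X$. We claim that there are a free set $Y$ and a rule $a$ such that

1. $Y$ settles $a$;
2. $b\in\{a\}\cup(Y\cap\Gamma(a))$;
3. $X\cup\{b\}$ is the disjoint union of $Y$, $\{a\}$, and a set $K\subseteq\Gamma(a)\cup\Gamma(b)$.

Call $r\in Z$ a *victim* of $Z$ if a subset of $Z\setminus\{r\}$ settles $r$. Starting from $X\cup\{b\}$, delete victims of the current set one at a time until a free set $Z'$ remains. If $b$ is a victim at the start, delete it first. Let $a$ be the last rule deleted. Some $Y_0\subseteq Z'\cap\Gamma(a)$ settles $a$. Put
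$$Y=(Z'\setminus\Gamma(a))\cup Y_0.$$
This set is free, and it settles $a$ because $Y\cap\Gamma(a)=Y_0$.

If $b$ was a victim at the start, then $a=b$ and $Z'=X$, and properties 2 and 3 hold. Otherwise $b$ is never deleted, since a victim of a subset is also a victim of the whole set. As $X$ is free, any subset of $X\cup\{b\}$ that settles some $r\in X$ contains $b$. Such a subset can be taken inside $\Gamma(r)$, so every deleted rule is a neighbor of $b$. Likewise $b\in Y_0$. This proves the claim.

**Counting.** The tuple $(Y,a,b,K)$ determines $X$, and $\pi(X)=\pi(Y)\lambda^{|K|}$. The sum of $\lambda^{|K|}$ over all $K\subseteq\Gamma(a)\cup\Gamma(b)$ is at most $(1+\lambda)^{2D}\le\sqrt D$. Therefore
$$\omega\le\sqrt D\ \,\mathbb E\sum_{a\in W:\ Y\text{ settles }a}\big(1+|Y\cap\Gamma(a)|\big),\tag{5}$$
where $Y$ now has distribution $\pi$.

For each $S\subseteq W$, the injection $Y\mapsto Y\setminus S$ on free sets containing $S$ shows that $\Pr(S\subseteq Y)\le\lambda^{|S|}$. Summing over $S\subseteq\Gamma(a)$ gives
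$$\mathbb E\,2^{|Y\cap\Gamma(a)|}\le(1+\lambda)^D\le D^{1/4}.$$

Let $\tau=\lceil\log_2D\rceil+1$. Every integer $j\ge0$ satisfies $1+j\le\tau+2^{j-\tau}$. Since $Y$ settles at most $\kappa$ rules, (5) implies
$$\omega\le\sqrt D\,\big(\tau\kappa+|W|\,2^{-\tau}D^{1/4}\big)\le\tau\sqrt D\,\kappa+|W|/2.$$
Substituting in (4), we get
$$\frac m8\le\frac{|W|}2\le\kappa\Big(1+\frac{4D}{\ln D}+\tau\sqrt D\Big)=O\Big(\frac{\kappa d}{\ln d}\Big).\qquad∎$$

## Proof of Theorem 3

We first prove a statement about directed hypergraphs. It uses the inequality of Harris (1960): for finitely many independent bits, any two decreasing events $E,F$ satisfy $\Pr(E\cap F)\ge\Pr(E)\Pr(F)$.

**Lemma 2.** *Let $V$ be a finite set. For each $b\in V$, let $\mathcal T_b$ be a family of nonempty subsets of $V\setminus\{b\}$, each of size at most $k$. Say that $X\subseteq V$ dominates $b$ if it contains a member of $\mathcal T_b$, and that $X$ is independent if it dominates none of its own elements. Let $\delta=1/(2k4^k)$. Then there is a random independent set $X$ such that, for every $b\in V$,*
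$$\Pr(b\in X\text{ or }X\text{ dominates }b)\ge\delta^k/4.$$

**Proof.** Put $\theta_j=\delta^{k-j}/2$ for $0\le j\le k$. Let $\mathcal U$ be the family of nonempty subsets of $V$ of size at most $k+1$.

Given $x\in[0,1]^{\mathcal U}$, let $\xi_U$, for $U\in\mathcal U$, be independent bits with means $x_U$. A set $S$ of size at most $k+1$ is *present* if $\xi_U=1$ for all nonempty $U\subseteq S$. In particular, $\emptyset$ is present.

For $|T|\le k$, let $P_T$ be the product distribution obtained by fixing $\xi_U=1$ for all nonempty $U\subseteq T$. Write $P=P_\emptyset$. Let $E_b$ be the event that some member of $\mathcal T_b$ is present, and define
$$Q(T,b)=P_T(E_b)\qquad(|T|\le k,\ b\notin T).$$
Each $Q(T,b)$ is a polynomial in $x$.

*Step 1: choosing $x$.* Let $\psi(z)=\max(0,\min(1,2-z))$. By Brouwer's theorem, a continuous map from $[0,1]^{\mathcal U}$ to itself has a fixed point. So we can choose $x$ such that
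$$x_U=\min_{b\in U}\ \psi\Big(\frac{Q(U\setminus\{b\},b)}{\theta_{|U|-1}}\Big)\qquad\text{for all }U\in\mathcal U.$$
Call a pair $(T,b)$, with $|T|\le k$ and $b\notin T$, *risky* if $Q(T,b)>\theta_{|T|}$. Then:

- (i) If $x_U<1$, the pair $(U\setminus\{b\},b)$ is risky for some $b\in U$.
- (ii) If $x_U>0$, then $Q(U\setminus\{b\},b)<2\theta_{|U|-1}\le1$ for all $b\in U$.

For $T\in\mathcal T_b$ we have $Q(T,b)=1$, so $x_{T\cup\{b\}}=0$ by (ii).

*Step 2: defining $X$.* Draw $\xi$ from $P$, ignoring outcomes of probability 0. *Remove* $b$ if there is a risky pair $(T,b)$ such that $T$ is present and $\xi_{T\cup\{b\}}=0$. Let $X$ be the set of elements that are not removed.

Every subset of $X$ of size at most $k+1$ is present. Indeed, a minimal counterexample $U$ would have $\xi_U=0$, and so $x_U<1$. By (i), some pair $(U\setminus\{b\},b)$ is risky. The set $U\setminus\{b\}$ is present by minimality, so $b$ would have been removed.

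Since $T\cup\{b\}$ is never present for $T\in\mathcal T_b$, the set $X$ is independent.

*Step 3: bounding risky extensions.* For $|T|<k$ and $b\notin T$, let $G(T,b)$ be the event that some $T'\supsetneq T$, with $(T',b)$ risky, is present. We claim that
$$P_T(G(T,b))\le\frac{2^k\,Q(T,b)}{\theta_{|T|+1}}.\tag{6}$$

Independently draw $\xi$ and $\xi'$ from $P_T$, and a uniformly random subset $R$ of $V$. Define $\zeta_U=\xi_U$ if $U\subseteq R$, and $\zeta_U=\xi'_U$ otherwise. Then $\zeta$ has distribution $P_T$.

Suppose that $\xi\in G(T,b)$, and choose a witness $T'$ as a function of $\xi$. Since $T\subseteq T'$, resetting $\xi'_U$ to 1 for all nonempty $U\subseteq T'$ would give a sample from $P_{T'}$. So, with conditional probability $Q(T',b)\ge\theta_{|T|+1}$, there is $S\in\mathcal T_b$ such that $\xi'_U=1$ for every $U\subseteq S$ with $U\not\subseteq T'$. Choose such an $S$ as a function of $\xi$ and $\xi'$.

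With conditional probability at least $2^{-k}$, we have $R\cap S=T'\cap S$. In that case, let $U\subseteq S$ be nonempty. If $U\subseteq T'$, then $\zeta_U=\xi_U=1$. Otherwise $\zeta_U=\xi'_U=1$. Thus $\zeta\in E_b$. We have shown that
$$Q(T,b)\ge P_T(G(T,b))\,\theta_{|T|+1}\,2^{-k},$$
which is (6).

*Step 4: present sets survive.* Let $1\le|S|\le k$, and suppose that $S$ is present with positive probability. Conditioning $P$ on this event gives $P_S$. Let $F_S$ be the event that there is no risky pair $(T',b)$ with $b\in S$, $T'\not\subseteq S$, and $T'$ present. This event is decreasing.

If $S$ is present and $F_S$ holds, then $S\subseteq X$. For a pair $(T',b)$ that removes some $b\in S$ has $\xi_{T'\cup\{b\}}=0$, which forces $T'\not\subseteq S$.

To bound the probability that $F_S$ fails, group the pairs $(T',b)$ by $b\in S$ and by $T=T'\cap S$. There are at most $k2^{k-1}$ groups. Any subset of $T'$ that lies in $S$ also lies in $T$. Hence the event that some $T'$ in a given group is present has the same probability under $P_S$ as under $P_T$. This event implies $G(T,b)$.

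Since $x_{T\cup\{b\}}>0$, (ii) and (6) bound its probability by $2^{k+1}\theta_{|T|}/\theta_{|T|+1}=2^{k+1}\delta$. Therefore
$$P_S(F_S)\ge1-k4^k\delta=\tfrac12.\tag{7}$$

*Step 5: conclusion.* If $x_{\{b\}}=1$, then (7) with $S=\{b\}$ gives $\Pr(b\in X)\ge1/2$.

Otherwise $P(E_b)>\theta_0$ by (i). List as $S_1,S_2,\dots$ the members of $\mathcal T_b$ that are present with positive probability. Let $C_i$ be the decreasing event that none of $S_1,\dots,S_{i-1}$ is present. By Harris's inequality and (7),
$$\begin{aligned}
\Pr(X\text{ dominates }b)&\ge\sum_iP(S_i\text{ present})\,P_{S_i}(C_i\cap F_{S_i})\\
&\ge\frac12\sum_iP(S_i\text{ present})\,P_{S_i}(C_i)
=\frac{P(E_b)}2\ge\frac{\delta^k}4.\qquad∎
\end{aligned}$$

**Proof of Theorem 3(a).** Take $V$ and $h$ as in the proof of Theorem 1. For $r\in V$, let $\mathcal T_r$ consist of the sets of size at most $k$ that settle $r$.

If $Y$ settles $r$, then $h(Y)$ contains a head atom of $r$ or falsifies one conjunct of its negative part. In the first case, a single rule of $Y$ settles $r$. In the second, choose one rule of $Y$ for each atom of $h(Y)$ occurring in that conjunct. These at most $k$ rules settle $r$. So the independent sets of Lemma 2 are exactly the free sets.

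Draw $X$ as in Lemma 2, and let $J$ be a uniformly random subset of $h(X)$. Then $J$ is the image under $h$ of a subset of $X$, so $J\in\mathrm{SM}[\Pi]$ by Lemma 1.

If $r\in X$, then $h(r)\in J$ with probability $1/2$. If some $T\subseteq X$ settles $r$, then with probability at least $2^{-k}$ the set $J$ agrees with $h(T)$ on the head atom, or on the atoms of the conjunct, responsible for this. In either event $J\models r$. So each $r\in V$ is satisfied with probability at least $2^{-k}\delta^k/4=2c_k$.

Finally, replace $J$ by $\emptyset$ with probability $1/2$. Each rule of $V$ is then satisfied with probability at least $c_k$, and each other rule with probability at least $1/2$. ∎

**Proof of Theorem 3(b).** For each set $U$ of $k+1$ atoms, choose an element $f(U)\in U$ uniformly and independently. Consider the network with
$$N_a=\bigwedge_{U:\ f(U)=a}\ \neg\bigwedge_{b\in U\setminus\{a\}}b.$$
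By Proposition 2, every $I\in\mathrm{SM}[\Pi]$ has at most $k$ atoms. If $|I|<k$, no body is false. For a fixed $I$ of size $k$, the number of false bodies is binomial with parameters $m-k$ and $1/(k+1)$. By Hoeffding's inequality, it exceeds $m/(k+1)+\sqrt{km\ln m}$ with probability at most $m^{-2k}$. There are at most $m^k$ such sets, so some $f$ avoids all these events. Proposition 2 gives the bound. ∎

## Proof of Theorem 4

Fix an integer $q\ge2$. Part (a) needs a digraph and a code, both obtained by standard random constructions.

**Lemma 3.** *There are an integer $\Delta$ and a constant $c_0>0$, depending only on $q$, such that for every sufficiently large multiple $n$ of $6q$ there is a digraph $H$ with the following properties:*

1. *$H$ has between $n/2$ and $n$ vertices, no loops, and in-degrees at most $\Delta$;*
2. *every cycle of $H$ is longer than $c_0\ln n$;*
3. *every set of at least $n/q$ vertices contains a cycle of length at most $L=2\lceil\log_2n\rceil+2$.*

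**Proof.** Let $s=n/(6q)$ and $D=72q^2$. On $n$ vertices, include each non-loop arc independently with probability $D/n$. Except with probability at most $3^ne^{-Ds^2/n}=3^ne^{-2n}$, the following holds:

(∗) For any disjoint sets $A,A'$ of at least $s$ vertices each, some arc goes from $A$ to $A'$.

Let $c_0=1/(2\ln D)$. The expected number of cycles of length at most $c_0\ln n$ is at most $\sum_{j\le c_0\ln n}D^j\le2\sqrt n$. With probability at least $1/2$, there are at most $2Dn$ arcs. So some outcome satisfies (∗), has at most $2Dn$ arcs, and has at most $n/4$ short cycles.

Delete one vertex from each short cycle, and delete the at most $n/4$ vertices of in-degree above $\Delta=8D$. The remaining digraph $H$ satisfies properties 1 and 2, and still satisfies (∗).

For property 3, let $|U|\ge6s$ and $\rho=\lceil\log_2n\rceil$, and work in the subgraph induced by $U$. Call a vertex *small* if it reaches fewer than $s$ vertices within $\rho$ steps. We first show that fewer than $2s$ vertices are small.

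Start with $A=Z=\emptyset$. While $|A|<s$ and some small vertex $v$ lies outside $A\cup Z$, do the following. Let $B_j$ be the set reached from $v$ within $j$ steps in $U\setminus(A\cup Z)$. Since $2^\rho\ge n$, there is $j<\rho$ with $|B_{j+1}|\le2|B_j|$. Add $B_j$ to $A$ and $B_{j+1}\setminus B_j$ to $Z$.

Throughout, $|Z|\le|A|<2s$, and no arc goes from $A$ to $U\setminus(A\cup Z)$. The latter set has more than $2s$ vertices, so (∗) forces $|A|<s$. The process therefore ends with all small vertices in $A\cup Z$, a set of size less than $2s$.

Thus the set $U'$ of the other vertices of $U$ has size greater than $4s$. By (∗), each vertex of $U'$ reaches all but fewer than $s$ vertices of $U$ within $\rho+1$ steps. Since $s|U'|<\binom{|U'|}2$, two distinct vertices of $U'$ reach each other within $\rho+1$ steps. The resulting closed walk contains a cycle of length at most $L$. ∎

**Lemma 4.** *Let $R$ be a positive multiple of $q$, let $\ell=2q^2$, and let $\mathcal M$ be a set of size at most $e^{R/(2q^2)}$. There are sets $C(\mu)\subseteq\{1,\dots,R\}$ of size $R/q$, for $\mu\in\mathcal M$, such that every $Z\subseteq\{1,\dots,R\}$ with $|Z|\ge R/q$ is disjoint from $C(\mu)$ for fewer than $\ell$ values of $\mu$.*

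**Proof.** Split $\{1,\dots,R\}$ into groups of size $q$. Form each $C(\mu)$ by choosing one element of each group, uniformly and independently. For fixed $Z$ and $\mu$, the probability of disjointness is at most $e^{-|Z|/q}\le e^{-R/q^2}$. The probability of failure is therefore at most
$$2^R\,|\mathcal M|^\ell\, e^{-\ell R/q^2}\le2^Re^{-R}<1.\qquad∎$$

**Proof of Theorem 4(a).** We place a block of atoms at each vertex of $H$. A block sends a message by disabling a small set of its atoms. If many of its atoms are true, its out-neighbors can determine the message up to a short list. The name of a true atom can then travel around a cycle and disable that very atom.

*Parameters.* Choose $q\ge\max(2,5/\varepsilon)$, take $H$ from Lemma 3, and put
$$\ell=2q^2,\qquad K=\Delta\ell,\qquad R=q\,(nLK^L)^2.$$
The atoms are the pairs $(v,i)$, where $v$ is a vertex of $H$ and $1\le i\le R$. Since $K$ is constant and $L=O(\log n)$, their number $m$ is bounded by a polynomial in $n$ that depends only on $q$.

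A *message* is a sequence $(S_1,\dots,S_L)$ of sets of atoms with $|S_j|\le K^j$. There are at most $(nR+1)^{LK^L}$ messages. Both $n$ and $LK^L$ are at most $\sqrt R$, so this number is at most $e^{R/(2q^2)}$ for large $n$. Fix sets $C(\mu)$ for the messages as in Lemma 4.

*The network.* For an interpretation $I$, let $I_v=\{i\mid(v,i)\in I\}$. Call $v$ *dense* if $|I_v|\ge R/q$. For dense $v$, define
$$p_v=(v,\min I_v),\qquad\Lambda_v=\{\mu\mid C(\mu)\cap I_v=\emptyset\}.$$
Then $|\Lambda_v|<\ell$. For every vertex $v$, define $\mu^v=(S^v_1,\dots,S^v_L)$ by
$$S_1^v=\{p_u\mid u\to v,\ u\text{ dense}\},\qquad
S_{j+1}^v=\bigcup_{\substack{u\to v\\u\text{ dense}}}\ \ \bigcup_{(S_1,\dots,S_L)\in\Lambda_u}S_j.$$
We have $|S_1^v|\le\Delta\le K$ and $|S^v_{j+1}|\le\Delta\ell K^j=K^{j+1}$, so $\mu^v$ is a message. It depends only on the sets $I_u$ with $u\to v$.

Hence there is a negative formula $N_{(v,i)}$, containing only atoms $(u,i')$ with $u\to v$, that is true in $I$ exactly when
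$$i\notin C(\mu^v)\quad\text{and}\quad(v,i)\notin S_1^v\cup\dots\cup S_L^v.\tag{8}$$
Let $\Pi$ be the network with these bodies. A cycle of its dependency graph projects to a closed walk of the same length in $H$. It is therefore longer than $c_0\ln n$, which is at least $c_\varepsilon\ln m$ for a suitable $c_\varepsilon>0$.

*Few vertices are dense.* Let $I\in\mathrm{SM}[\Pi]$. By Proposition 2, every atom of $I$ satisfies (8). The first condition in (8) gives $\mu^v\in\Lambda_v$ for every dense $v$. Consequently,
$$S_j^u\subseteq S_{j+1}^v\qquad\text{whenever }u\to v,\ u\text{ is dense, and }j<L.\tag{9}$$

Suppose that $v_0\to v_1\to\dots\to v_j=v_0$ is a cycle of dense vertices with $j\le L$. Then $p_{v_0}\in S_1^{v_1}$, and repeated use of (9) gives $p_{v_0}\in S_j^{v_0}$. Since $p_{v_0}\in I$, this contradicts the second condition in (8). By Lemma 3, fewer than $n/q$ vertices are dense.

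*Counting.* Since $m\ge nR/2$, the blocks of dense vertices contain at most $2m/q$ atoms. The other blocks contain at most $m/q$ true atoms. So $|I|\le3m/q$. In each block, at most $R/q+LK^L\le2R/q$ bodies are false. By Proposition 2, $|\Pi_I|\le5m/q\le\varepsilon m$. ∎

**Proof of Theorem 4(b).** A *fractional cycle packing* gives nonnegative weights to the cycles of a digraph so that each vertex lies on cycles of total weight at most 1. Seymour (1995) proved that if every such packing has total weight at most $t$, where $t\ge1$, then some set of $O(t\ln(4t)\ln\ln(4t))$ vertices meets every cycle.

If the dependency graph has a cycle, then $g\le m$ and we can take $t=m/g$. Deleting $O((m/g)\ln m\ln\ln m)$ rules thus leaves an acyclic subprogram $\Pi'$. By Proposition 1, it suffices to find a stable model of $\Pi'$.

Order its rules so that all arcs point forward. Start with $\emptyset$ and process the rules in order. Whenever the current set violates a rule, add a detached atom of that rule. Head atoms of later rules do not occur in earlier ones, so the final set $I$ satisfies $\Pi'$.

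For the same reason, if a rule (1) caused an atom $a$ to be added, then $I\models N$ and $a$ is the only atom of $A$ in $I$. The atoms of $B$ were added before $a$. By induction on the order of addition, any model of the reduct contained in $I$ contains all of $I$. So $I$ is stable. ∎

## Proof of Corollary 1

Take a network $\Pi$ from Theorem 4(a), and let $U_a$ be the set of atoms occurring in $N_a$. For each $T\subseteq U_a$ that satisfies $N_a$, form the normal rule
$$a\leftarrow\bigwedge_{b\in T}b\ \wedge\bigwedge_{b\in U_a\setminus T}\neg b.$$
When each atom is identified with its rule in $\Pi$, the graph on atoms of this normal program is a subgraph of the dependency graph of $\Pi$.

Let $I$ be a stable model of a subprogram of the normal program. Every $a\in I$ heads a rule whose body is true in $I$, so $I\models N_a$. By Proposition 2, $I\in\mathrm{SM}[\Pi]$. If the subprogram contains all rules with head $a$, then $I$ satisfies $a\leftarrow N_a$. This can happen for at most $\mathrm{kept}(\Pi)\le\varepsilon m$ atoms. ∎
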